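# How Wide Must a Tensor Product Network Be? Traps for Gradient Flow in the Functional ANOVA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor product network estimates an order-$d$ component of the functional ANOVA model by a sum of $K$ products of univariate factors. It avoids the exponentially many coefficients of a tensor product basis, at the price of a non-convex loss. We ask how large $K$ must be for this loss to have no *traps*, that is, no nondegenerate local minima that miss a representable target. We assume independent inputs and use the population squared loss.

Suppose each factor is a linear combination of $n$ basis functions (the CP model). For fixed $d\ge3$ and a worst-case target with $r$ terms, we prove that the answer is of order $r^{d-1}$. There are no traps if $K\ge r^{d-1}$. If $n\ge r/4$, some target has a trap that misses almost all of its variance at every width $r\le K\le (r/8d)^{d-1}$. At the same widths, and for a suitable target, gradient flow from a small Gaussian initialization converges to a trap with high probability. The resulting error is small for an orthonormal basis and can be almost total for an ill-conditioned one.

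We also treat the sigmoid network of Park et al. (2025a), started from zero outer weights, a common scale and bounded i.i.d. locations. For identically distributed inputs with infinite compact support, we construct a target with $O(d)$ units and exponentially small amplitude. With probability at least $1-e^{-cd}$, gradient flow with up to $e^{cd}$ units never reaches more than a fraction $e^{-cd}$ of its norm.

## 1. Introduction

An interpretable model is useful only if its interpretation does not depend on the accidents of training. In the functional ANOVA model the interpretation is carried by low-dimensional components, so these must be estimated reproducibly.

Park et al. (2025a) introduced the Tensor Product Neural Network (TPNN) for this purpose. It represents a component by $K$ products of centered sigmoids, and centering makes the components identifiable. Two further advantages are claimed for it. Its size need not grow exponentially with the order of the interaction, and standard gradient methods can train it. Their experiments at orders one and two show stable estimates. Their theorem concerns approximation only, so it leaves open whether the two advantages hold together at higher orders.

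This question is also basic for tensor decomposition. At order two, a sum of products is a matrix factorization, and a width equal to the rank leaves no bad local minima (Baldi & Hornik, 1989). At higher orders the usual remedy is to add units. One would hope that a few units per term of the target suffice, or at least a number polynomial in the rank and the order.

We show that they do not. In the worst case, traps remain until the network has as many parameters as the full tensor product basis, up to a factor depending only on the order.

The paper makes three contributions.

- For linear factors and fixed $d\ge 3$, we show that the width needed to remove all traps for all rank-$r$ targets is $\Theta_d(r^{d-1})$ (Theorem 3.1).
- We prove that, for suitable targets, gradient flow from a small random initialization converges to such traps throughout the same range of widths (Theorem 3.3).
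- For the original sigmoid TPNN with random initial locations, we prove that exponential width and unlimited training time can fail on a suitably scaled target with $O(d)$ units (Theorem 3.4).

## 2. Background

### 2.1. Notation

Let $[d]=\{1,\dots,d\}$. Tensors in $(\mathbb R^n)^{\otimes d}$ carry the Frobenius norm, and functions carry the $L^2$ norm. The *rank* of a tensor is the least number of real product tensors that sum to it. For $u=(u_1,\dots,u_d)$, the vector $R[u_{-j}]$ is the contraction of $R$ with $u_l$ in every mode $l\ne j$. The *tangent space* at a nonzero product $p_1\otimes\dots\otimes p_d$ consists of the tensors
$$\sum_{j} p_1\otimes\dots\otimes v_j\otimes\dots\otimes p_d ,\qquad v_j\in\mathbb R^n .$$

### 2.2. Functional ANOVA model

Let the inputs have the law $\mu=\prod_j\mu_j$. Write $f=\sum_S f_S(\mathbf x_S)$, where each $f_S$ has zero $\mu_j$-mean in every variable $j\in S$. This is the *sum-to-zero condition*. It gives
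$$\|f-f_0\|^2=\sum_S\|f_S-f_{0,S}\|^2 .$$
When components have separate parameters, the loss and its gradient flow therefore split over components. So we study one component, with $S=[d]$.

### 2.3. Tensor product networks

A network of *width* $K$ is $f=\sum_{k\le K}U_k$, where each *unit* $U_k$ is a product of $d$ centered univariate factors. The loss is $L=\frac12\|f-f_0\|^2$, and the *relative error* is $\|f-f_0\|^2/\|f_0\|^2$.

**Linear factors.** Each factor is $\sum_{a\le n}u_aB_{j,a}(x_j)$ for fixed centered functions $B_{j,a}$. Models of this type appear in Beylkin et al. (2009) and Rügamer (2024). Unless stated otherwise the $B_{j,a}$ are orthonormal. A target in their tensor product is then a tensor $T$, and
$$L=\tfrac12\Big\|T-\sum_{k=1}^K u_{k1}\otimes\dots\otimes u_{kd}\Big\|^2. \tag{1}$$

**Sigmoid factors.** For $\theta=(b,\gamma)$ with $\gamma>0$, let $\sigma_\theta(x)=1/(1+e^{-(x-b)/\gamma})$. When all marginals equal $\mu_0$, the TPNN is
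$$f=\sum_{k=1}^K\beta_k\prod_{j=1}^d\phi_{\theta_{kj}}(x_j),\qquad \phi_\theta=1-\frac{\sigma_\theta}{\int\sigma_\theta\,d\mu_0}. \tag{2}$$

Several positive results are known for linear factors. For symmetric tensors, Wang et al. (2020) obtained approximate recovery by a modified gradient descent with about $r^{2.5d}\log n$ units. For $d=3$, Arvanitakis et al. (2025) analyzed a variant of alternating least squares with $O(r^2)$ units. Venturi et al. (2019) showed that a shallow network has no spurious valleys once its width reaches the dimension of its function space. Furman et al. (2026) proved conditional benign-landscape results for tree tensor networks.

On the negative side, Wang et al. (2020) proved a width lower bound for the linearized training regime. They also found bad local minima at arbitrarily large widths, where such minima are necessarily degenerate. We know of no earlier construction of nondegenerate bad minima of (1) at widths superlinear in the rank.

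The tendency of small initialization to learn one term at a time has been studied by Li et al. (2021), Razin et al. (2021) and Ge et al. (2021). Yarotsky et al. (2026) describe the complete limiting trajectory for diagonal targets. Our proof of Theorem 3.3 follows this picture.

## 3. Traps in Tensor Product Networks

We first locate the width threshold for (1). We then show that random initialization finds the traps, and finally turn to (2).

### 3.1. The width threshold

The factors of a unit can be rescaled without changing the unit. To remove this freedom, we regard (1) as a function on the manifold of $K$-tuples of nonzero product tensors. A *nondegenerate local minimum* is a critical point on this manifold with positive definite Hessian. A *trap* is a nondegenerate local minimum with positive loss, at a width where zero loss is attainable.

No continuous path can change the units of a trap without raising the loss.

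**Theorem 3.1.** *Let $d\ge3$.*

*(a) If $\operatorname{rank}T\le r$ and $K\ge r^{d-1}$, then every parameter is joined to a zero of (1) by a continuous path of non-increasing loss. In particular, there are no traps.*

*(b) Let $n\ge r/4$ and $\delta\in(0,1)$. There is a target of rank at most $r$ that has a trap of relative error at least $1-\delta$ at every width*
$$r\le K\le\Big(\frac r{8d}\Big)^{d-1}. \tag{3}$$

Part (a) adapts the argument of Venturi et al. (2019). The new statement is part (b).

**Corollary 3.2.** *Let $K^*(r,d)$ be the least width from which on no target of rank at most $r$, in any dimension, has a trap. For fixed $d\ge3$,*
$$K^*(r,d)=\Theta_d(r^{d-1}).$$
*Moreover, $K^*(16d,d)>2^{d-1}$ for all $d\ge8$.*

Take $n=\lceil r/4\rceil$ and $K$ at the upper end of (3). The network then has $Kdn\asymp_d n^d$ parameters, which is the order of the full tensor product basis.

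The proof uses a tensor with two very different decompositions. The indicator of a Latin hypercube on $q$ symbols has $q^{d-1}$ nonzero entries, yet Fourier inversion gives it rank at most $q$. Its entrywise decomposition can be deformed without changing the sum. We attach short vectors to three of the modes, which makes that decomposition rigid and multiplies the rank by only $4(d-1)$. The use of codes to obtain independent tangent spaces goes back to Catalisano et al. (2002).

**Remark.** By the implicit function theorem, a trap survives small perturbations of the target. If $n\ge r$, the target in (b) can thus be given linearly independent factors in every mode. Its rank-$r$ decomposition is then unique (Kruskal, 1977). Hence even identifiability of the individual terms does not remove the traps.

### 3.2. Random initialization

Bad minima would matter less if training never reached them. The next theorem shows that it can reach them with probability close to one.

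**Theorem 3.3.** *Let $d\ge3$, $n\ge r/4$ and $\delta\in(0,1)$. Run gradient flow on the coefficients $u_{kj}$, started from independent $N(0,\alpha^2I_n)$ vectors.*

*(a) There is a target of rank at most $r$ with the following property. For all sufficiently small $\alpha$ and every $K$ satisfying (3), the units converge to a trap with probability at least $1-\delta$.*

*(b) There is a target of rank at most $r$ with the following property. Fix a sufficiently small $\alpha$, and multiply the last basis function $B_{j,n}$ of each input by a sufficiently small positive constant. Then, for every $K$ satisfying (3), with probability at least $1-\delta$ the units converge to a trap of relative error at least $1-\delta$.*

In (a), the terms of the long decomposition have rapidly decreasing weights. The flow learns them in order and spends one unit on each, until no units remain. The final error is positive but very small. In (b), the units are used up before the flow reaches a term that carries almost all of the variance.

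The existence of traps does not depend on the choice of basis. So Theorem 3.1(a) shows that the exponent $d-1$ is optimal in both parts.

### 3.3. Sigmoid factors

A single sigmoid cannot represent an arbitrary vector, so (2) needs a different construction.

**Theorem 3.4.** *Let $\mu_0$ have compact, infinite support. Let $\gamma_0>0$, and let $\nu$ be a compactly supported law on $\mathbb R$ that is not a point mass. There are constants $N_0,c,C>0$, depending only on $(\mu_0,\gamma_0,\nu)$, such that for all large $d$ there is a nonzero TPNN $F$ of order $d$ with at most $N_0d$ units and the following property.*

*Let $f_0=\varsigma F$ with $0<\varsigma\le e^{-Cd}$, and let $K\le e^{cd}$. Run gradient flow on all parameters of (2), started from $\beta_k=0$, $\gamma_{kj}=\gamma_0$ and independent $b_{kj}\sim\nu$. With probability at least $1-e^{-cd}$, the network $f_t$ at time $t$ satisfies*
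$$\sup_{t\ge0}\|f_t\|\le e^{-cd}\|f_0\|.$$

The theorem covers uniform inputs with uniformly drawn locations. Its conclusion holds at all times, so it does not describe a long plateau. The estimated importance of the interaction remains an exponentially small fraction of its true value, even when $K\ge N_0d$ and the network can represent it exactly.

The target is designed so that its correlation with a normalized unit is
$$\varsigma\exp\Big(-\sum_jV(\theta_j)\Big)\sum_jg(\theta_j).$$
The first factor pulls every unit toward the same point. The second cancels this pull and adds barriers that keep the random initial locations apart. The units therefore stay almost orthogonal and cannot help one another.

**Remark.** The scale $\varsigma$ is used only to make the outer weights relax faster than the inner parameters. Decreasing it is equivalent to increasing the relative learning rate of the outer weights.

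## 4. Conclusion

A tensor product network can represent an interaction with few units and still need many more to be trained reliably. For linear factors, the worst-case width that removes traps is of order $r^{d-1}$. For sigmoid factors, the width needed by gradient flow can be exponential in $d$ for a target of size linear in $d$.

These are worst-case results for population gradient flow. They do not conflict with the experiments of Park et al. (2025a) at orders one and two, and we do not claim that gradient flow always converges above the threshold. Since every trap is caused by misplaced units, the results give a reason to use methods that add and delete units, such as that of Park et al. (2025b). The threshold for typical targets remains open.

# Appendix

## A. Proof of Theorem 3.1

### A.1. Part (a)

Let $E_j$ be the span of the mode-$j$ factors in a shortest decomposition of $T$, so $\dim E_j\le r$. Multiply the $E_j^\perp$-components of all the $u_{kj}$ by $s$. The loss becomes a constant plus a nonnegative multiple of $s^2$. Decreasing $s$ from 1 to 0, one mode at a time, we arrange that $u_{kj}\in E_j$ for all $k,j$.

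Let $Q_k=u_{k1}\otimes\dots\otimes u_{k,d-1}$. These tensors lie in $E=E_1\otimes\dots\otimes E_{d-1}$, and $\dim E\le K$. If they do not span $E$, then $Q_k=\sum_{l\ne k}c_lQ_l$ for some $k$. Move $u_{kd}$ linearly to zero and each $u_{ld}$ linearly to $u_{ld}+c_lu_{kd}$. Then move $Q_k$ to a product in $E$ outside the current span. Neither move changes the network, and the span grows.

Eventually the $Q_k$ span $E$. The loss is then a convex function of $(u_{kd})_k$ with minimum zero, and a line segment completes the path. ∎

### A.2. A rigid long decomposition of a low-rank tensor

**Lemma A.1.** *Let $d\ge3$, let $q\ge2$ be a power of two, and let $n\ge(d-1)q$ and $N=q^{d-1}$. There are numbers $c_i>0$ and tensors $P_i=p_{i1}\otimes\dots\otimes p_{id}$, $i\in[N]$, whose factors are unit vectors supported on the first $(d-1)q$ coordinates, such that:*

*(i) $\operatorname{rank}\sum_i\epsilon^ic_iP_i\le4(d-1)q$ for every $\epsilon>0$;*

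*(ii) $P_l[p_{i,-j}]=0$ for all $l\ne i$ and all $j$;*

*(iii) the tangent spaces at $P_1,\dots,P_N$ are linearly independent.*

*Proof.* Identify $\{0,\dots,q-1\}$ with $\mathbb F_2^{\log_2q}$ by binary expansion, and write $\oplus$ for its addition. Define
$$\mathcal C=\{t:\ t_1\oplus\dots\oplus t_d=0\},\qquad \iota(t)=1+\sum_{j<d}t_jq^{j-1},\qquad z(t)=2^{\iota(t)}.$$
The map $\iota$ is a bijection from $\mathcal C$ to $[N]$. Put $\zeta_m(z)=(1,z,\dots,z^{m-1})$. Let $m_1=d-1$, $m_2=m_3=2$, and $m_j=1$ for $j>3$. For $t\in\mathcal C$, set
$$p_j(t)=e_{t_j}\otimes\zeta_{m_j}(z(t))\in\mathbb R^{qm_j}\subseteq\mathbb R^n .$$
Define $c_i$ and $P_i$ by normalizing the factors in $c_{\iota(t)}P_{\iota(t)}=\bigotimes_jp_j(t)$.

(i) Fixing the coordinates $a_1,a_2,a_3$ of the three nontrivial $\zeta$-vectors splits the sum into $4(d-1)$ blocks. The entries of a block are $y^{\iota(t)}\mathbb 1(t\in\mathcal C)$, where $y=\epsilon2^{a_1+a_2+a_3}$. The first factor is a product of functions of single coordinates. The second is
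$$\mathbb 1(t\in\mathcal C)=\frac1q\sum_s\prod_j(-1)^{s\cdot t_j}.$$
So each block has rank at most $q$.

(ii) Distinct elements of $\mathcal C$ differ in at least two positions, and their factors are orthogonal in those positions.

(iii) Suppose that
$$\sum_{t\in\mathcal C}\sum_jp_1(t)\otimes\dots\otimes v_j(t)\otimes\dots\otimes p_d(t)=0. \tag{4}$$
Project mode $j$ onto the orthogonal complement of $\mathbb R^{qm_j}$. The tensors $\bigotimes_{l\ne j}p_l(t)$ are orthogonal and nonzero, so $v_j(t)\in\mathbb R^{qm_j}$. Write $v_j(t)=\sum_xe_x\otimes v_j(t,x)$.

Fix a cell $x=(x_1,\dots,x_d)\notin\mathcal C$. For each $j$, exactly one $t^j\in\mathcal C$ differs from $x$ only in position $j$. The numbers $z_j=z(t^j)$ are distinct. With $y_j=v_j(t^j,x_j)$, the part of (4) in the cell $x$ is
$$\sum_{j}\zeta_{m_1}(z_j)\otimes\dots\otimes y_j\otimes\dots\otimes\zeta_{m_d}(z_j)=0, \tag{5}$$
where $y_j$ occupies mode $j$.

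Fix $l\ge2$. By the Vandermonde determinant, $\zeta_{d-1}(z_2),\dots,\zeta_{d-1}(z_d)$ form a basis. Apply the functional dual to $\zeta_{d-1}(z_l)$ in mode 1 of (5). Only the terms $j=1$ and $j=l$ remain. Next choose a mode in $\{2,3\}\setminus\{l\}$, and apply there a functional that vanishes on $\zeta_2(z_1)$ but not on $\zeta_2(z_l)$. Only the term $j=l$ remains, so $y_l=0$. As this holds for all $l\ge2$, (5) also gives $y_1=0$.

Thus $v_j(t,x)=0$ whenever $x\ne t_j$. The summand of (4) indexed by $t$ is therefore supported in the cell $t$. These cells are distinct, so every summand vanishes. ∎

From now on let
$$w_i=\epsilon^ic_i,\qquad T=\sum_{i\le N}w_iP_i,\qquad R_i=\sum_{l\ge i}w_lP_l .$$
For small $\epsilon$, the $w_i$ decrease and $\|R_{i+1}\|\le C\epsilon w_i$, with $C$ independent of $\epsilon$.

**Lemma A.2.** *For all sufficiently small $\epsilon$ and every $K\le N$, the tuple $(w_iP_i)_{i\le K}$ is a nondegenerate local minimum for $T$. If $n>(d-1)q$, the same holds for $T+Me_n^{\otimes d}$, for every $M\in\mathbb R$.*

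*Proof.* Near $w_iP_i$, use the coordinates
$$U_i=w_i(1+s_i)\bigotimes_j(p_{ij}+v_{ij}),\qquad v_{ij}\perp p_{ij},$$
and let $h_i^2=s_i^2+\sum_j|v_{ij}|^2$. Then $U_i=w_i(P_i+A_i+B_i)+O(h_i^3)$. The linear term $A_i$ is tangent at $P_i$ and has norm $h_i$. The quadratic term satisfies $\|B_i\|\le h_i^2$.

By (ii), $\langle R_{K+1},A_i\rangle=0$. Hence, up to terms of third order,
$$L-\tfrac12\|R_{K+1}\|^2=\tfrac12\Big\|\sum_iw_iA_i\Big\|^2-\Big\langle R_{K+1},\sum_iw_iB_i\Big\rangle\ge(c-C\epsilon)\sum_iw_i^2h_i^2 .$$
The constant $c>0$ comes from (iii) and does not depend on $\epsilon$. This proves the first claim.

Since $d\ge3$, every term of $P_i$, $A_i$ and $B_i$ contains a factor $p_{ij}\perp e_n$. Adding $Me_n^{\otimes d}$ to the target therefore changes neither the gradient nor the Hessian. ∎

**Completion of the proof.** We may assume that the range (3) is nonempty, so $r\ge8d$. Let $q$ be the largest power of two with $4dq\le r$. Then $N>(r/8d)^{d-1}$ and $n\ge dq>(d-1)q$.

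The target $T+Me_n^{\otimes d}$ has rank at most $4(d-1)q+1\le r$. For each $K$ in (3), Lemma A.2 gives a trap of relative error at least $M^2/(M^2+\|T\|^2)$. Choose $M$ large. ∎

## B. Proof of Theorem 3.3

Keep $q$ and $T$ from Appendix A, and fix $K$ in (3), so $K<N$. With $R=T-\sum_kU_k$, the flow is
$$\dot u_{kj}=R[u_{k,-j}],\qquad u_k(0)=\alpha\xi_k,$$
where the $\xi_k$ are standard Gaussian. The norm $\|R\|$ is non-increasing. The differences $|u_{kj}|^2-|u_{kl}|^2$ are conserved, because the loss is invariant under rescaling. Thus bounded units have bounded parameters.

Every nondegenerate local minimum has an open neighborhood of unit tuples from which the flow converges to it. To see this, take a compact neighborhood with no other critical point, and restrict to losses below the minimum on its boundary. We call this set its *basin*. The same set works for the flow in any basis.

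### B.1. A race between small units

For $\xi=(\xi_1,\dots,\xi_d)$, consider the equation
$$\dot\xi_j=P_i[\xi_{-j}]. \tag{6}$$
Only the coordinates $x_j=\langle p_{ij},\xi_j\rangle$ move, and $\dot x_j=\prod_{l\ne j}x_l$. The differences $x_j^2-x_l^2$ are conserved. If they are nonzero for $j\ne l$, then $X=\prod_jx_j$ satisfies
$$\dot X=\sum_j\prod_{l\ne j}x_l^2\ge\max\{c,\ d|X|^{2-2/d}\}$$
for some $c>0$. So $X\to+\infty$ at a finite time $\tau(\xi)$. At that time all $|\xi_j|$ diverge, their ratios tend to one, and $\bigotimes_j\xi_j/|\xi_j|\to P_i$. Also $\tau(s\xi)=s^{2-d}\tau(\xi)$ for $s>0$, so the level sets of $\tau$ have measure zero.

Define a race that starts from $\xi_k^{(1)}=\xi_k$. In round $i$, the remaining units follow (6) until one of them blows up. That unit is the *winner* and is removed. The states of the others at that time are $\xi_k^{(i+1)}$.

If the joint law at the start of a round is absolutely continuous, the winner is almost surely unique. Given the index and starting state of the winner, the other units are moved by a local diffeomorphism. By Fubini's theorem their joint law is again absolutely continuous. Hence, almost surely, every round has a unique winner and the differences above are nonzero. Fix such a draw, and label the units so that unit $i$ wins round $i$.

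### B.2. One round of the true flow

Here $o(1)$ refers to $\alpha\to0$ with $\epsilon$ fixed. Let $\mathrm H(i,\varrho)$ be the statement that, for all small $\alpha$, there is a time $t_i$ at which
$$U_l=w_lP_l+o(1)\quad(l<i),\qquad |u_k/\alpha-\xi_k^{(i)}|\le\varrho\quad(k\ge i).$$

**Lemma B.1.** *For each $i\le K$ and $\varrho'>0$, there is $\varrho>0$, independent of $\epsilon$, with the following property. If Lemma A.2 applies and $\|R_{i+1}\|\le\varrho w_i$, then $\mathrm H(i,\varrho)$ implies $\mathrm H(i+1,\varrho')$.*

*Proof.* We always take $\varrho\le1/(8d)$. Let
$$L_<=\tfrac12\Big\|T-\sum_{l<i}U_l\Big\|^2,\qquad a^2=L_<-\tfrac12\|R_i\|^2 .$$
By Lemma A.2, near $(w_lP_l)_{l<i}$ we have $a\asymp\sum_{l<i}\|U_l-w_lP_l\|$ and $|\nabla L_<|\ge ca$. These constants may depend on $\epsilon$. For $i=1$ we have $a=0$.

Let $t'$ be the first time after $t_i$ at which $\|U_k\|=\alpha$ for some $k\ge i$. On $[t_i,t']$ we have $L=L_<+o(1)$. Since $L$ does not increase, $a=o(1)$ and $R=R_i+o(1)$ uniformly on this interval.

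**Step 1. Following the race.** In the time $s=w_i\alpha^{d-2}(t-t_i)$, each $u_k/\alpha$ with $k\ge i$ solves (6) with $R/w_i$ in place of $P_i$. Before $t'$, these two tensors differ by at most $2\varrho$.

Choose $s_0$ just below the blow-up time of round $i$, and then choose $\varrho$ small. By Grönwall's inequality, we can ensure the following at time $s_0$.

- The units $k>i$ satisfy $|u_k/\alpha-\xi_k^{(i+1)}|\le\varrho'/4$.
- The squared norms of the factors of unit $i$ are within a factor 2 of each other.
- The norm $m=\|U_i\|$ satisfies $m\ge Y\alpha^d$, for a constant $Y$ as large as we wish.
- The directions $\hat u_j=u_{ij}/|u_{ij}|$ satisfy $|\hat u_j-p_{ij}|<1/(4d)$, after changing the signs of an even number of the $p_{ij}$.

**Step 2. Alignment of the winner.** Let $\Pi_j$ be the projection onto $p_{ij}^\perp$. Put
$$y_j=\Pi_j\hat u_j,\qquad \vartheta=\max_j|y_j|,\qquad E=R+U_i-R_i,\qquad h=\Big\langle R_i+E,\bigotimes_j\hat u_j\Big\rangle .$$
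Differentiation gives
$$\frac d{dt}|u_{ij}|^2=2m(h-m),\qquad \dot y_j=\frac m{|u_{ij}|^2}\Big(\Pi_j(R_i+E)[\hat u_{-j}]-hy_j\Big).$$

Suppose that $\vartheta\le1/(4d)$, $\|E\|\le w_i/8$ and $m\le w_i/4$. Then $w_i/2\le h\le2w_i$. We have $\Pi_jP_i[\hat u_{-j}]=0$, and Lemma A.1(ii) gives
$$|R_{i+1}[\hat u_{-j}]|\le2d\vartheta\|R_{i+1}\|\le w_i\vartheta/4 .$$
Therefore, for any $j$ with $|y_j|=\vartheta>0$,
$$\frac d{dt}|y_j|\le\frac m{|u_{ij}|^2}\Big(\|E\|-\frac{w_i\vartheta}4\Big),\qquad \dot m\ge\frac{dw_i}4\,m^{2-2/d}. \tag{7}$$

Before $t'$ we have $\|E\|=o(1)$, so the three conditions persist. By the second inequality, the remaining $s$-time until $t'$ is at most $4Y^{2/d-1}$. For large $Y$, the states $u_k/\alpha$ with $k>i$ move by at most $\varrho'/4$ in this time. So $t'$ is finite and $m(t')=\alpha$. This fixes the choice of $\varrho$, which does not involve $\epsilon$.

The squared norms of the factors grow by equal amounts and remain comparable. Hence $\frac d{dt}\log m\asymp w_im/|u_{ij}|^2$. Since $m$ grows from $O(\alpha^d)$ to $\alpha$, the first inequality in (7) gives $\vartheta(t')=o(1)$.

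**Step 3. Growth of the winner.** The residual is bounded. So during a further time $\alpha^{-(d-2)/2}$, the states $u_k/\alpha$ with $k>i$ change by $o(1)$. On this interval, while $a$ is small, we have $\|E\|\le C_1a+o(1)$ for a constant $C_1>0$.

The velocity of the first $i-1$ units is $-\nabla L_<$, minus contractions of $\sum_{k\ge i}U_k$ with their factors. By Lemma A.1(ii), these contractions have size at most $Cm(a+\vartheta)+o(1)$. Thus
$$\frac d{dt}a^2\le-|\nabla L_<|\,\big(ca-Cm(a+\vartheta)-o(1)\big). \tag{8}$$
Let $C_2=8C_1/w_i$, and fix $0<m_0\le w_i/4$ with $Cm_0(1+C_2)<c/2$. Let $\omega\to0$ more slowly than all the $o(1)$ terms above. By (7) and (8), the flow cannot leave the set $\{a\le\omega,\ \vartheta\le C_2\omega\}$ while $m\le m_0$. By (7), it reaches $m=m_0$ within time $O(\alpha^{-(d-2)/d})=o(\alpha^{-(d-2)/2})$.

At that time the parameters are within $o(1)$ of a configuration with
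$$U_l=w_lP_l\ \ (l<i),\qquad U_i=m_0P_i,\qquad U_k=0\ \ (k>i),$$
in which the factors of each unit have equal norms. By Lemma A.1(ii), the flow from this configuration changes only the norm of unit $i$, which converges to $w_i$. By continuous dependence on initial conditions, we can wait a further time that tends to infinity slowly enough and obtain $\mathrm H(i+1,\varrho')$. ∎

### B.3. Completion of the proof

**Part (a).** Choose the tolerances in Lemma B.1 backwards from $i=K$. The statement $\mathrm H(1,\varrho)$ holds at time zero. So for almost every draw and all small $\epsilon$, the units enter the basin of $(w_iP_i)_{i\le K}$, up to order, for all small $\alpha$. This minimum is a trap because $r\le K<N$. Two applications of Fatou's lemma give
$$\lim_{\epsilon\to0}\ \liminf_{\alpha\to0}\ \mathbb P(\text{the units converge to this trap})=1.$$
There are finitely many widths in (3), so one $\epsilon$ serves for all of them.

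**Part (b).** The proof of (a) also applies in dimension $n-1\ge(d-1)q$. Use it there with $\delta/2$ in place of $\delta$, and fix a small $\alpha$. Take the target $T+Me_n^{\otimes d}$ with $M$ large.

Multiply the last basis functions by $\kappa$, and let $D=\operatorname{diag}(1,\dots,1,\kappa)$. In the orthonormal coordinates $v_{kj}=Du_{kj}$, the flow is
$$\dot v_{kj}=D^2R[v_{k,-j}],\qquad v_{kj}(0)=\alpha D\xi_{kj}.$$
At $\kappa=0$ the last coordinates stay zero, and the others follow the flow for $T$ in dimension $n-1$. So with probability at least $1-\delta/2$, the units enter at a finite time the basin of the trap given by Lemma A.2. The basin is open and does not depend on $\kappa$. Continuity in $\kappa$ and Fatou's lemma give probability at least $1-\delta$ for small $\kappa>0$. ∎

## C. Proof of Theorem 3.4

Let $\psi_\theta=\phi_\theta/\|\phi_\theta\|$, and let $\mathcal G$ be the linear span of all the $\phi_\theta$.

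### C.1. Two properties of the sigmoid basis

**Lemma C.1.** *For $\theta\ne\theta'$ we have $0<\langle\psi_\theta,\psi_{\theta'}\rangle<1$. For fixed $b_*$, the function $b\mapsto\langle\psi_{(b,\gamma_0)},\psi_{(b_*,\gamma_0)}\rangle$ has a negative derivative on $(b_*,\infty)$.*

*Proof.* Two strictly decreasing functions are positively correlated. Correlation one would make $\sigma_\theta$ an affine function of $\sigma_{\theta'}$ on the support of $\mu_0$, and hence on $\mathbb R$ by analyticity. The limits at $\pm\infty$ would then force $\theta=\theta'$.

Put $y=\sigma_{(b,\gamma_0)}(x)$, so that $\partial_by=-y(1-y)/\gamma_0$. Then $\partial_b\psi_{(b,\gamma_0)}$ is a polynomial in $y$ of degree exactly two. It is orthogonal to $1$ and $y$, so it has two simple roots in $(0,1)$.

For $b>b_*$ we have $\sigma_{(b_*,\gamma_0)}=sy/(1-y+sy)$ with $s=e^{(b-b_*)/\gamma_0}>1$. This is strictly concave in $y$. After subtracting its linear interpolant at the two roots, its product with the quadratic has one strict sign away from those roots. So the derivative of the correlation never vanishes for $b>b_*$. It is negative because the correlation is maximal at $b_*$. ∎

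The next lemma uses the poles of the sigmoid, an idea familiar from identifiability proofs (Fefferman, 1994).

**Lemma C.2.** *Let $B=I\times[\gamma_-,\gamma_+]$ be a compact rectangle with $\gamma_->0$ and $(2M+1)\gamma_+<(2M+3)\gamma_-$. For every polynomial $P$ of degree at most $M$, the function $\gamma P(b,\gamma)$ is a $C^1(B)$-limit of functions $\theta\mapsto\langle G,\sigma_\theta\rangle$ with $G\in\mathcal G$.*

*Proof.* Let $\Lambda\in C^1(B)^*$ annihilate all these functions, and put $\Phi(z)=\Lambda(\theta\mapsto\sigma_\theta(z))$. The centered version of $\Phi$ lies in the closure of $\mathcal G$ and is orthogonal to $\mathcal G$. So $\Phi$ is constant on the support of $\mu_0$.

The function $\Phi$ is holomorphic outside the rectangles $\{b+i\pi m\gamma:(b,\gamma)\in B\}$, where $m$ is odd. Their complement is connected, so $\Phi$ is constant there. By assumption, each rectangle with $m=1,3,\dots,2M+1$ is disjoint from all the others. The sigmoid has residue $\gamma$ at each pole. Integrating $z^l\Phi(z)$ around such a rectangle gives
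$$\Lambda\big(\gamma(b+i\pi m\gamma)^l\big)=0 .$$
For $l\le M$, these powers span the homogeneous polynomials of degree $l$. Hence $\Lambda(\gamma P)=0$, and the Hahn–Banach theorem finishes the proof. ∎

### C.2. Construction of the target

Choose $b_*<e_0<\min\operatorname{supp}\nu$ and $e_3>\max\operatorname{supp}\nu$. Define
$$\psi_*=\psi_{(b_*,\gamma_0)},\qquad V(\theta)=-\log\langle\psi_\theta,\psi_*\rangle,\qquad V_0(b)=V(b,\gamma_0),\qquad \bar V=\int V_0\,d\nu .$$
By Lemma C.1, $\bar V>0$ and $V_0'>0$ on $[e_0,e_3]$.

Choose a point $e$ that is not an atom of $\nu$, such that $\nu_-=\nu(-\infty,e)$ and $\nu_+=\nu(e,\infty)$ are positive. Then
$$\nu_-V_0(e_0)+\nu_+V_0(e)<\bar V<\nu_-V_0(e)+\nu_+V_0(e_3). \tag{9}$$

We use four positive constants $\omega_1,\omega_2,\epsilon,1/A$. Each is chosen sufficiently small given the earlier ones, and none depends on $d$. Constants in $O(\cdot)$ depend on none of the four.

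Let $e_1=e-\omega_1$ and $e_2=e+\omega_1$. Choose a smooth function $\rho:\mathbb R\to[1/3,3]$ such that

- $\rho(e_0)=\rho(e_2)=3$, and $\rho>1$ only within $\omega_2$ of these two points;
- $\rho(e_1)=\rho(e_3)=1/3$, and $\rho<1$ only within $\omega_2$ of these two points.

Put $W(b)=\int_{e_0}^b(\rho-1)V_0'$, so $W=O(\omega_2)$. Let $B_0=[e_0,e_3]\times[\gamma_0/2,2\gamma_0]$ and $C_0=1+2\max_{B_0}|\partial_\gamma V|$. Define
$$B=[e_0,e_3]\times\{|\gamma-\gamma_0|\le C_0/A\},\qquad z(\theta)=\partial_\gamma V(\theta)-2A(\gamma-\gamma_0).$$

**Lemma C.3.** *There is $G\in\mathcal G$ such that $g(\theta)=\langle G,\psi_\theta\rangle/\langle\psi_*,\psi_\theta\rangle$ satisfies, on $B$,*
$$g=V-\bar V+O(\omega_2),\qquad \partial_bg=\rho V_0'+O(\epsilon^2),\qquad \partial_\gamma g=z+O(\epsilon^2), \tag{10}$$
*and such that $\int g(b,\gamma_0)\,\nu(db)\in[\frac34A^{-2},\frac54A^{-2}]$.*

*Proof.* Since $G$ and $\psi_*$ are centered, $g=\langle G,\sigma_\theta\rangle/\langle\psi_*,\sigma_\theta\rangle$. The function $\chi=\gamma/\langle\psi_*,\sigma_\theta\rangle$ is smooth and nonvanishing. Choose polynomials $P_1,P_2$ such that $\chi P_1$ and $\chi P_2$ are within $\epsilon^2$ of $V-\bar V+W$ and $1$, respectively, in $C^1(B_0)$. Put
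$$g_1=\chi\cdot\big(P_1-(v+A(\gamma-\gamma_0)^2)P_2\big),$$
where $v$ is chosen so that $\int g_1(b,\gamma_0)\,\nu(db)=A^{-2}$. Then $v=O(\omega_2)$.

On $B$, the function $A(\gamma-\gamma_0)^2$ is $O(1/A)$ and its gradient is $O(1)$. So $g_1$ satisfies (10). The degree of $g_1/\chi$ is bounded independently of $A$. For large $A$, Lemma C.2 therefore applies on $B$ and approximates $g_1$ to any accuracy. ∎

Let $N_0$ be the number of basis functions in $G$, and define
$$F(\mathbf x)=\sum_{j=1}^dG(x_j)\prod_{l\ne j}\psi_*(x_l).$$
This TPNN has at most $N_0d$ units, and
$$\|F\|^2=d\|G\|^2+d(d-1)\langle G,\psi_*\rangle^2\ge d\|G\|^2>0 .$$
For a unit with parameters $\theta_1,\dots,\theta_d$, put $\Psi=\bigotimes_j\psi_{\theta_j}$ and $\Sigma=\sum_jg(\theta_j)$. Its correlation with the target is
$$H=\langle f_0,\Psi\rangle=\varsigma\,\Sigma\,e^{-\sum_jV(\theta_j)}.$$
We write the unit as $U=\beta Z\Psi=yH\Psi$, where $Z=\prod_j\|\phi_{\theta_j}\|$. This defines $y$.

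### C.3. The flow

Call a coordinate of a unit *left* if $b_j(0)\le e-2\omega_1$, and *right* if $b_j(0)\ge e+2\omega_1$. By Hoeffding's inequality and a union bound, if $c$ is small, the following hold with probability at least $1-e^{-cd}$.

- In each unit, the fractions of left and right coordinates are within $\omega_1$ of their expectations.
- In each unit, $\Sigma(0)/d\in[\frac12A^{-2},2A^{-2}]$.
- For all $k\ne l$, at least $\nu_-\nu_+d/2$ coordinates are left in unit $k$ and right in unit $l$.

On this event, we show that every unit satisfies the following conditions at all times.

- **(C1)** Every $b_j$ lies in $[e_0,e_3]$. Left coordinates have $b_j\le e_1$, and right coordinates have $b_j\ge e_2$.
- **(C2)** Every $z(\theta_j)$ is within $\epsilon$ of the segment joining $\frac13\partial_\gamma V(\theta_j)$ and $3\partial_\gamma V(\theta_j)$.
- **(C3)** $1/(3-\epsilon)\le\Sigma\le3dA^{-2}$.
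- **(C4)** $|y|\le2$.

They hold strictly at time zero, and (C1) and (C2) keep every $\theta_j$ in $B$. We assume them for all units up to some time, and show that no boundary is reached by that time. Below, $\mathfrak o$ denotes a quantity that is exponentially small in $d$, uniformly over units and times.

**Step 1. The units decouple.** By (10) and (C3),
$$\frac1d\sum_jV(\theta_j)=\bar V+O(\omega_2). \tag{11}$$
Hence $H_l/H_k\le d\,e^{O(\omega_2)d}$ for any two units.

By (C1), Lemma C.1 and compactness, $\langle\Psi_k,\Psi_l\rangle$ and its first derivatives are $O(e^{-c_1d})$ for $k\ne l$. Here $c_1>0$ depends on $\omega_1$ but not on $\omega_2$. Choose $\omega_2$ and $c$ small relative to $c_1$. For unit $k$, the quantity $\tilde H=\langle f_0-\sum_{l\ne k}U_l,\Psi_k\rangle$ then satisfies
$$\tilde H=H(1+\mathfrak o),\qquad \nabla_j\tilde H=H(\nabla_j\log H+\mathfrak o),$$
where $\nabla_j$ is the gradient in $\theta_j$.

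**Step 2. The outer weight relaxes.** As a function of this unit, the loss is $\frac12(\beta Z)^2-\beta Z\tilde H$ plus a constant. Therefore
$$\dot\beta=-ZH(y-1+\mathfrak o),\qquad \dot\theta_j=H^2\big(y\nabla_j\log H-y(y-1)\nabla_j\log Z+\mathfrak o\big).$$
Both logarithmic gradients are $O(1)$, so $\dot\theta_j=O(H^2)$.

The norms $\|\phi_\theta\|$ are bounded below on $B_0$. So if the constant $C$ in the theorem is large, then $H^2/Z^2\le e^{-d}$. It follows that $\dot y=-Z^2(y-1+\mathfrak o)$. In the time $s=\int Z^2dt$, this gives $y=1-e^{-s}+\mathfrak o$. Thus (C4) holds strictly.

While $s\le d$, each $\theta_j$ moves by $\mathfrak o$, so (C1)–(C3) hold strictly. Afterwards $y=1+\mathfrak o$. Writing primes for derivatives in the time $\tau=\int H^2dt$, and $\lambda=1/\Sigma$, we obtain
$$\theta_j'=\lambda\nabla g(\theta_j)-\nabla V(\theta_j)+\mathfrak o,\qquad \Sigma'=\sum_j\nabla g(\theta_j)\cdot\theta_j'. \tag{12}$$

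**Step 3. Control of $\lambda$.** There is $c_2>0$, independent of our four constants, such that at least $c_2d$ coordinates have $\rho(b_j)\le1$. Otherwise almost all left coordinates would be near $e_0$, and almost all other coordinates would be at most $e_2+\omega_2$. Together with (11), this contradicts the first inequality of (9) when $c_2$ and $\omega_1$ are small. In the same way, the second inequality of (9) shows that at least $c_2d$ coordinates have $\rho(b_j)\ge1$.

By (10) and (C2), each partial derivative of $g$ at $\theta_j$ has the form $\hat\rho\,\partial V+O(\epsilon)$ with $\hat\rho\in[1/3,3]$. For the $b$-derivative, $\hat\rho=\rho(b_j)$. Its contribution to $\Sigma'$ is
$$\hat\rho\,(\lambda\hat\rho-1)(\partial V)^2+O(\epsilon).$$
If $\lambda\le\frac13+\epsilon$, every contribution is at most $O(\epsilon)$, and the $b$-contributions with $\rho\le1$ are below a negative constant. If $\lambda=3-\epsilon$, every contribution is at least $-O(\epsilon)$, and the $b$-contributions with $\rho\ge1$ are above a positive constant. So for small $\epsilon$ there is $c_3>0$, independent of our four constants, with
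$$\Sigma'\le-c_3d\quad\text{if }\lambda\le\tfrac13+\epsilon,\qquad\qquad \Sigma'>0\quad\text{if }\lambda=3-\epsilon. \tag{13}$$

By (13), the phase before $\lambda$ first reaches $\frac13+\epsilon$ lasts a $\tau$-time $O(A^{-2})$. During it, $\Sigma$ decreases, each $\theta_j$ moves by $O(A^{-2})$, and $z-\partial_\gamma V=O(A^{-1})$. So (C1)–(C3) hold strictly in this phase. From then on, (13) keeps $\lambda$ in $[\frac13+\epsilon,\,3-\epsilon)$, which preserves (C3).

**Step 4. The barriers hold.** By (10) and (12),
$$b_j'=(\lambda\rho(b_j)-1)V_0'(b_j)+O(\epsilon^2).$$
For $\lambda\in[\frac13+\epsilon,3-\epsilon]$, this is positive at $e_0$ and $e_2$, and negative at $e_1$ and $e_3$. So the boundary of (C1) is never reached.

Similarly, $\gamma_j'=\lambda(z-\partial_\gamma V/\lambda)+O(\epsilon^2)$ and $z'=-2A\gamma_j'+O(1)$. The point $\partial_\gamma V/\lambda$ lies in the segment of (C2). If $z$ is at distance $\epsilon$ from that segment, it therefore moves toward it with speed at least $A\epsilon/3-O(1)$. The endpoints of the segment move with speed $O(1)$. So for large $A$, the boundary of (C2) is never reached.

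**Completion of the proof.** Conditions (C1)–(C4) persist and confine the parameters to a compact set, so the flow exists for all time. By (C3), (C4) and (11),
$$\|f_t\|\le2\sum_kH_k\le6K\varsigma d\,e^{-\bar Vd/2}.$$
Since $\|f_0\|\ge\varsigma\sqrt d\,\|G\|$ and $K\le e^{cd}$, any sufficiently small $c<\bar V/4$ gives $\|f_t\|\le e^{-cd}\|f_0\|$ for large $d$. ∎
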